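# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR QUASI-LIKELIHOOD ESTIMATES FROM BINARY SPATIAL DATA

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Lin and Clayton that quasi-likelihood estimates are consistent and asymptotically normal in logistic regression with exponentially correlated binary responses. One power series identity replaces the combinatorial analysis of characteristic functions. One matrix estimate covers all $L_p$ metrics. One contraction gives existence, consistency, the $O_P(N^{-1/2})$ remainder and the bias together. The printed statement is false if read literally, so we correct it and show by examples that the corrections are needed.

**1. Introduction.** Whether one species discourages another can be tested by a logistic regression of one presence map on the other, provided that spatial correlation is taken into account. Lin and Clayton [13] based such a test on a limit theorem for quasi-likelihood (QL) estimates. The question here is how simply that theorem can be proved.

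Let $\mathbf Y=(Y_1,\dots,Y_N)^T$ be binary responses at the sites $\mathbf s_1,\dots,\mathbf s_N$ of a grid in $\mathbb Z^2$, with mean $\boldsymbol\theta(\boldsymbol\beta)$ and covariance matrix $\mathbf V(\boldsymbol\beta)$. With $\mathbf P=\partial\boldsymbol\theta/\partial\boldsymbol\beta$, the quasi-score and the information are

$$\mathbf U(\boldsymbol\beta)=\mathbf P^T\mathbf V^{-1}(\mathbf Y-\boldsymbol\theta),\qquad \mathbf I(\boldsymbol\beta)=\mathbf P^T\mathbf V^{-1}\mathbf P. \tag{1.1}$$

The QL estimate $\hat{\boldsymbol\beta}$ is a root of $\mathbf U$ near the true value $\boldsymbol\beta_0$. The main result of [13], Theorem 2.4, is written as

$$\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)\sim \mathcal N(\mathbf 0,N\mathbf I^{-1}(\boldsymbol\beta_0))+O_P(N^{-1/2}). \tag{1.2}$$

QL estimation goes back to Wedderburn [17] and McCullagh [14], and Gotway and Stroup [6] used it for spatial data. The argument for (1.2) in [13] compares Taylor polynomials of degree $N$ of two characteristic functions, and leaves the combinatorial details to a separate work. It also treats matrix inversion as reversing entrywise inequalities, which is not valid: display (2.3) there fails at every negative entry. Later, Lin [12] obtained asymptotic normality under mixing conditions, and Guan, Jalilian and Waagepetersen [7] treated point processes. These results have different hypotheses, and we know of no other proof under the moment conditions of [13]. General cumulant criteria for normality are given by Féray [5]. The closest in spirit to our central limit argument is that of Bobecka et al. [2], who treat unweighted sums of indicators through factorial cumulants.

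We prove (1.2) for the whole model of [13], with no mixing or stationarity condition. The literal statement cannot be proved, and we depart from it at three points.

1. Assumption 2.2 of [13] bounds a *signed, unweighted* sum. That is not enough for normality (Example 3.1). We use a weighted condition, which holds whenever the printed bound holds with absolute values.
2. In (1.2), our leading term has exactly the stated mean and covariance and is asymptotically normal, and our remainder is $O_P(N^{-1/2})$. With an *exactly* normal leading term, that remainder is false, even with absolute values in the assumption (Example 3.2).
3. The negative definiteness in Assumption 2.3 of [13] is taken to be uniform in $N$, which is how it is used there.

The tools are classical. The product $\prod(1+tX_i)$ comes from McLeish [15]. Lemma 2.1 uses the Poisson line model of Switzer [16] and the integral representation of planar norms (see Herz [8]). Theorem 2.2 is a case of a theorem of Jaffard [10], proved here by the conjugation of Combes and Thomas [4]. Fixed point arguments for estimating equations are standard [9]. None of these works is needed to check the proofs.

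Section 2 and the Appendix contain the complete proof. Section 3 contains the counterexamples, on which the proof does not depend.

**2. Asymptotic normality of the estimates.** The model is $\operatorname{logit}\boldsymbol\theta=\mathbf T\boldsymbol\beta$, where the rows of $\mathbf T$ lie in $\{1\}\times\{0,1\}^u$. The correlation matrix $\boldsymbol\Gamma=(\gamma_{ij})$ is given and does not involve $\boldsymbol\beta$. Put $\sigma_i^2=\theta_i(1-\theta_i)$ and $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i^2)$. Then $\mathbf P=\boldsymbol\Sigma\mathbf T$ and $\mathbf V=\boldsymbol\Sigma^{1/2}\boldsymbol\Gamma\boldsymbol\Sigma^{1/2}$, so that

$$\mathbf W(\boldsymbol\beta):=\mathbf P^T\mathbf V^{-1}=\mathbf T^T\boldsymbol\Sigma^{1/2}\boldsymbol\Gamma^{-1}\boldsymbol\Sigma^{-1/2}. \tag{2.1}$$

NOTATION. Limits are taken along any sequence of grids with $N\to\infty$, and constants do not depend on $N$. A vector or matrix is *bounded* if its entries are bounded uniformly in $N$. The Euclidean norm and its operator norm are written $\|\cdot\|$, and the $L_p$ norm of the plane is $|\cdot|_p$. The symbol $\sum^{\ne}$ denotes a sum over distinct indices $i_1,\dots,i_k$. Finally, $\mathbf Z=\mathbf Y-\boldsymbol\theta(\boldsymbol\beta_0)$ and $\mathbf I_0=\mathbf I(\boldsymbol\beta_0)$.

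ASSUMPTION 2.1. For $i\ne j$, $\gamma_{ij}=a\rho^{d_{ij}}$, where $d_{ij}=|\mathbf s_i-\mathbf s_j|_p$, $1\le p\le\infty$, $0<a\le1$ and $0\le\rho<1$.

This range of $a$ is the one adopted in [13] before Lemma 2.1. The endpoint $\rho=1$ is discussed in the remark below. The row sums of $\boldsymbol\Gamma$ are at most $K=1+\sum_{\mathbf x\in\mathbb Z^2\setminus\{\mathbf 0\}}\rho^{|\mathbf x|_p}<\infty$. Hence

$$\operatorname{var}(\mathbf w^T\mathbf Z)\le K\|\mathbf w\|^2\qquad\text{for all }\mathbf w. \tag{2.2}$$

As in the formula displayed in [13], let

$$c_k(i_1,\dots,i_k)=E(Z_{i_1}\cdots Z_{i_k})-\sum_\pi\prod_{\{r,s\}\in\pi}E(Z_{i_r}Z_{i_s}),$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into pairs. For odd $k$ there are none.

ASSUMPTION 2.2. For every $k\ge3$ and every bounded $\mathbf w$,

$$\Delta_k:=N^{-k/2}\sum\nolimits^{\ne}w_{i_1}\cdots w_{i_k}\,c_k(i_1,\dots,i_k)\longrightarrow0.$$

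REMARK. Assumption 2.2 clearly holds if, for all $k\ge3$,

$$\sum\nolimits^{\ne}|c_k|=O(N^{\alpha_k})\quad\text{with }\alpha_k<k/2. \tag{2.3}$$

Lin and Clayton call $c_k$ a cumulant, although the two notions differ for $k\ge5$. That reading is covered too. By the moment–cumulant formula, $c_k$ is a sum of products of cumulants, over partitions with no singleton and with some block of size at least 3. If the cumulants satisfy (2.3), a pair contributes a factor $O(N)$ to the absolute sum and a block of size $l\ge3$ contributes $o(N^{l/2})$. Thus $\sum^{\ne}|c_k|=o(N^{k/2})$.

Nothing is lost by omitting $\rho=1$. In that case all covariances exceed some $\delta>0$, while each version of the assumption still gives $\sum^{\ne}c_k=o(N^k)$. Then $1\ge E(N^{-1}\sum Z_i)^{2l}\ge(2l-1)!!\,\delta^l-o(1)$, which is impossible for large fixed $l$.

The following theorem is proved in the Appendix.

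THEOREM 2.1. *Let Assumptions 2.1 and 2.2 hold and let $\mathbf w$ be bounded. Put $S=N^{-1/2}\mathbf w^T\mathbf Z$ and $v=\operatorname{var}S$, and let $G\sim\mathcal N(0,v)$. Then $ES^k-EG^k\to0$ for every $k$. In particular, $S\to\mathcal N(0,v_0)$ in distribution along any subsequence on which $v\to v_0$.*

To apply this to the quasi-score, we show that $\mathbf W(\boldsymbol\beta_0)$ is bounded.

LEMMA 2.1. *Under Assumption 2.1, the eigenvalues of $\boldsymbol\Gamma$ are at least some constant $\kappa>0$.*

PROOF. We may take $\rho>0$. We may also take $a=1$, since the general $\boldsymbol\Gamma$ is a convex combination of that matrix and the identity.

Let $\boldsymbol\tau(\ell)$, $0\le\ell\le\ell_0$, be the unit tangent to the boundary of the unit ball dual to $|\cdot|_p$, parametrized by arc length. Around this convex curve, the linear function $\langle\mathbf x,\cdot\rangle$ rises once from $-|\mathbf x|_p$ to $|\mathbf x|_p$ and falls back once. Its total variation is therefore

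$$\int_0^{\ell_0}|\langle\mathbf x,\boldsymbol\tau(\ell)\rangle|\,d\ell=4|\mathbf x|_p .$$

Take a Poisson process of intensity $\frac14\log(1/\rho)$ on $[0,\ell_0]\times\mathbb R$, and for each of its points $(\ell,b)$ draw the line $\{\mathbf z:\langle\mathbf z,\boldsymbol\tau(\ell)\rangle=b\}$. These lines cut the plane into cells, and their law is translation invariant. The number of lines separating $\mathbf s_i$ from $\mathbf s_j$ is Poisson with mean $d_{ij}\log(1/\rho)$. So $\gamma_{ij}$ is the probability that the two sites share a cell, and

$$\mathbf w^T\boldsymbol\Gamma\mathbf w=E\sum_{\text{cells }Q}\Big(\sum_{\mathbf s_i\in Q}w_i\Big)^2\ge\kappa\sum_iw_i^2,$$

where $\kappa$ is the probability that the cell of the origin contains no other point of $\mathbb Z^2$.

To see that $\kappa>0$, choose nonparallel vectors $\mathbf e,\mathbf e'$ in the essential range of $\boldsymbol\tau$. For small $\varepsilon>0$, any four lines sufficiently close to $\langle\mathbf z,\mathbf e\rangle=\pm\varepsilon$ and $\langle\mathbf z,\mathbf e'\rangle=\pm\varepsilon$ enclose the origin and no other lattice point. The process contains four such lines with positive probability. □

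THEOREM 2.2. *Under Assumption 2.1, the absolute row and column sums of $\boldsymbol\Gamma^{-1}$ are bounded. Consequently $\mathbf W(\boldsymbol\beta_0)$ and $\mathbf I_0/N$ are bounded.*

PROOF. Fix $j$ and let $\mathbf H=\operatorname{diag}(e^{\delta d_{1j}},\dots,e^{\delta d_{Nj}})$. The $(i,l)$ entry of $\mathbf H\boldsymbol\Gamma\mathbf H^{-1}-\boldsymbol\Gamma$ is $\gamma_{il}(e^{\delta(d_{ij}-d_{lj})}-1)$. By the triangle inequality, the absolute row and column sums of this matrix, and hence its norm, are at most

$$\sum_{\mathbf x\in\mathbb Z^2\setminus\{\mathbf 0\}}\rho^{|\mathbf x|_p}\big(e^{\delta|\mathbf x|_p}-1\big).$$

By dominated convergence this is at most $\kappa/2$ for some constant $\delta>0$. Lemma 2.1 then gives $\|\mathbf H\boldsymbol\Gamma^{-1}\mathbf H^{-1}\|\le2/\kappa$. Reading off the $(i,j)$ entry, we get $|(\boldsymbol\Gamma^{-1})_{ij}|\le(2/\kappa)e^{-\delta d_{ij}}$, which is summable over the lattice. The last assertion follows from (2.1) and $\mathbf I=\mathbf W\mathbf P$, because the $\sigma_i$ take at most $2^u$ fixed positive values. □

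THEOREM 2.3. *Under Assumptions 2.1 and 2.2, for bounded $\boldsymbol\lambda\in\mathbb R^{u+1}$, the conclusion of Theorem 2.1 holds with $S=N^{-1/2}\boldsymbol\lambda^T\mathbf U(\boldsymbol\beta_0)$ and $v=\boldsymbol\lambda^T\mathbf I_0\boldsymbol\lambda/N$.*

PROOF. Take $\mathbf w=\mathbf W(\boldsymbol\beta_0)^T\boldsymbol\lambda$ and note that $\mathbf W\mathbf V\mathbf W^T=\mathbf I$. □

We turn to the estimate. Write $\mathbf D$ for the derivative with respect to $\boldsymbol\beta$.

ASSUMPTION 2.3. There is a constant $c>0$ such that, with probability tending to 1, $N^{-1}\mathbf x^T\mathbf D\mathbf U(\boldsymbol\beta_0)\mathbf x\le-c\|\mathbf x\|^2$ for all $\mathbf x$.

Definiteness for each $N$ separately would not do. Take independent responses and one covariate that equals 1 at $\mathbf s_1$ only. Then $\mathbf D\mathbf U=-\mathbf I$ is negative definite, but $\mathbf U=\mathbf 0$ requires $Y_1=\theta_1(\boldsymbol\beta)$ and so has no root.

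LEMMA 2.2. *Let Assumptions 2.1 and 2.3 hold. There are a constant $M\ge1$ and a random variable $\eta\ge0$ with $E\eta^2=O(1/N)$ such that, for large $N$, $\|\mathbf I_0^{-1}\|\le M/N$ and the scoring map $\Phi(\boldsymbol\beta)=\boldsymbol\beta+\mathbf I_0^{-1}\mathbf U(\boldsymbol\beta)$ satisfies*

$$\|\Phi(\boldsymbol\beta_0)-\boldsymbol\beta_0\|\le M\eta,\qquad\|\mathbf D\Phi(\boldsymbol\beta)\|\le M(\eta+\|\boldsymbol\beta-\boldsymbol\beta_0\|) \tag{2.4}$$

*whenever $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le1$.*

PROOF. For each of the $2^u$ possible rows $g$ of $\mathbf T$, let $\mathbf J_g$ be the diagonal 0–1 matrix that selects the sites with that row, and let $\sigma_g(\boldsymbol\beta)$ be the corresponding standard deviation. By (2.1),

$$\mathbf W(\boldsymbol\beta)=\sum_{g,h}\frac{\sigma_g(\boldsymbol\beta)}{\sigma_h(\boldsymbol\beta)}\,\mathbf A_{gh},\qquad\mathbf A_{gh}=\mathbf T^T\mathbf J_g\boldsymbol\Gamma^{-1}\mathbf J_h .$$

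The ratios are smooth functions that do not depend on $N$. The matrices $\mathbf A_{gh}$ do not depend on $\boldsymbol\beta$ and are bounded by Theorem 2.2. Put $\eta=N^{-1}\sum_{g,h}\|\mathbf A_{gh}\mathbf Z\|$. Then $E\eta^2=O(1/N)$ by (2.2). Now write

$$\mathbf U(\boldsymbol\beta)=\mathbf W(\boldsymbol\beta)\mathbf Z+\mathbf W(\boldsymbol\beta)\{\boldsymbol\theta(\boldsymbol\beta_0)-\boldsymbol\theta(\boldsymbol\beta)\}.$$

For $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le1$, the first term and its derivative have norm at most a constant times $N\eta$. The second term has derivative $-\mathbf I_0$ at $\boldsymbol\beta_0$, and it is a sum of $N$ functions with uniformly bounded second derivatives. Hence

$$\|\mathbf U(\boldsymbol\beta_0)\|\le CN\eta,\qquad\|\mathbf D\mathbf U(\boldsymbol\beta)+\mathbf I_0\|\le CN(\eta+\|\boldsymbol\beta-\boldsymbol\beta_0\|).$$

For large $N$, the event in Assumption 2.3 meets the event $C\eta\le c/2$. Taking $\boldsymbol\beta=\boldsymbol\beta_0$ shows that the nonrandom matrix $\mathbf I_0$ has eigenvalues at least $cN/2$. Multiplication by $\mathbf I_0^{-1}$ gives (2.4). □

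THEOREM 2.4. *Let Assumptions 2.1–2.3 hold. There is a fixed closed ball $B$ about $\boldsymbol\beta_0$ in which, with probability $1-O(1/N)$, $\mathbf U$ has exactly one root. Let $\hat{\boldsymbol\beta}$ be that root, or any fixed point of $B$ when there is not exactly one. Then*

$$\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf L_N+O_P(N^{-1/2}),\qquad\mathbf L_N=\sqrt N\,\mathbf I_0^{-1}\mathbf U(\boldsymbol\beta_0), \tag{2.5}$$

*where $\mathbf L_N$ has mean $\mathbf 0$ and covariance $N\mathbf I_0^{-1}$ and is asymptotically normal. In particular, $\hat{\boldsymbol\beta}$ is consistent, and $\mathbf I_0^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$ converges in distribution to a standard normal vector.*

PROOF. Let $B$ have radius $r=1/(4M)$. The event $2M\eta\le r$ has probability $1-O(1/N)$ by Chebyshev's inequality. On this event, (2.4) gives $\|\mathbf D\Phi\|\le\frac12$ on $B$, and so

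$$\|\Phi(\boldsymbol\beta)-\boldsymbol\beta_0\|\le\tfrac12\|\boldsymbol\beta-\boldsymbol\beta_0\|+M\eta\le r\qquad(\boldsymbol\beta\in B).$$

Thus $\Phi$ is a contraction of $B$. Its unique fixed point is the unique root $\hat{\boldsymbol\beta}$, and the same inequality gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le2M\eta$. By (2.4) again,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0-\mathbf I_0^{-1}\mathbf U(\boldsymbol\beta_0)\|=\|\Phi(\hat{\boldsymbol\beta})-\Phi(\boldsymbol\beta_0)\|\le M(\eta+2M\eta)\,2M\eta\le6M^3\eta^2 .$$

Off the event, the left side is at most $r+M\eta\le3M\eta\le24M^3\eta^2$. Therefore

$$E\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0-\mathbf I_0^{-1}\mathbf U(\boldsymbol\beta_0)\|=O(1/N), \tag{2.6}$$

which proves (2.5). The mean and covariance of $\mathbf L_N$ follow from $E\mathbf U(\boldsymbol\beta_0)=\mathbf 0$ and $\operatorname{cov}\mathbf U(\boldsymbol\beta_0)=\mathbf I_0$.

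For a unit vector $\mathbf e$, the vector $\boldsymbol\lambda=\sqrt N\,\mathbf I_0^{-1/2}\mathbf e$ is bounded by Lemma 2.2, and it gives $v=1$ in Theorem 2.3. By the Cramér–Wold device, $\mathbf I_0^{-1/2}\mathbf U(\boldsymbol\beta_0)$, which is $\mathbf L_N$ standardized, converges to a standard normal vector. Since $\|\mathbf I_0\|=O(N)$, (2.6) gives the same limit for $\mathbf I_0^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)$. □

By uniqueness, any consistent sequence of roots equals $\hat{\boldsymbol\beta}$ with probability tending to 1. It therefore has the same expansion and the same limit.

COROLLARY 2.1. *The estimate in Theorem 2.4 satisfies $E(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)=O(1/N)$.*

PROOF. Combine (2.6) with $E\mathbf U(\boldsymbol\beta_0)=\mathbf 0$. □

**3. Examples concerning the printed statement.** Both examples have $\rho=0$ and $\boldsymbol\beta_0=\mathbf 0$. Thus $\mathbf U$ is the ordinary logistic score and $\mathbf D\mathbf U(\mathbf 0)=-\mathbf T^T\mathbf T/4$, and Assumption 2.3 holds for the two designs used. Products of signs and divisibility constraints are familiar sources of counterexamples under limited independence; see [11] and [3].

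EXAMPLE 3.1 (The signed condition does not give normality). Split the $2n\times n$ grid into dominoes $\{(2x-1,y),(2x,y)\}$, $1\le x,y\le n$. Let the single covariate be 1 on the first site of each domino and 0 on the second. Take independent fair signs $\xi_x,\zeta_y,\varepsilon_{xy},b_{xy}$. On domino $(x,y)$, let the two values of $2Z$ be

$$(\xi_x\zeta_y,-\xi_x\zeta_y)\ \text{ if }b_{xy}=1,\qquad(\varepsilon_{xy},\varepsilon_{xy})\ \text{ if }b_{xy}=-1.$$

The responses are fair and pairwise independent, so $\sum^{\ne}c_k=E\sum^{\ne}Z_{i_1}\cdots Z_{i_k}$. Replacing the products $\xi_x\zeta_y$ by independent signs makes all responses independent. It only swaps values within dominoes, so it leaves this symmetric sum unchanged. Hence $\sum^{\ne}c_k=0$ for all $k$, and the printed assumption holds.

The printed assumption also holds for true cumulants. If some domino is used by exactly one index, summing over its two sites inserts the total of that domino into the cumulant. This total is independent of all other dominoes, so such terms cancel. The remaining terms use $k/2$ whole dominoes, which are independent unless two have the same $x$. For $k\ge3$ the signed sum is therefore $O(N^{(k-1)/2})$.

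However, $\hat\beta_1$ is the difference of the logits of the two group means, so

$$n\hat\beta_1=\frac2n\sum_{x,y}(1+b_{xy})\xi_x\zeta_y+o_P(1).$$

The signs $b_{xy}\xi_x\zeta_y$ are independent of each other and of all $\xi_x,\zeta_y$. Thus $n\hat\beta_1\to2(G_1G_2+G_3)$ in distribution, with $G_1,G_2,G_3$ independent standard normal variables. This limit is not normal, since $G_1G_2+G_3$ has fourth cumulant 6.

EXAMPLE 3.2 (The leading term cannot be exactly normal). For large $\nu$, put $h=\lfloor\sqrt\nu/\log\nu\rfloor$. Let $E_0$ be expectation under the uniform law on $\{0,1\}^\nu$, let $F$ be the event that $h$ divides $\sum y_i$, and let $\chi_A=\prod_{i\in A}(2y_i-1)$. Then

$$hE_0(\chi_A1_F)=\sum_{\omega^h=1}\Big(\frac{\omega-1}2\Big)^{|A|}\Big(\frac{\omega+1}2\Big)^{\nu-|A|}.$$

The term $\omega=1$ equals 1 if $A$ is empty and 0 otherwise. The other terms total at most $h\cos(\pi/h)^{\nu-|A|}$ in modulus. Put $f=1_F/E_01_F$ and $f_A=E_0(f\chi_A)$. For fixed $|A|\ge1$, it follows that $f_A$ tends to 0 faster than any power of $1/\nu$. For large $\nu$, therefore,

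$$g=\tfrac12\Big(1+f-\sum_{|A|=1,2}f_A\chi_A\Big)$$

is a probability density with $g\ge f/2$. Under $g$, the bits are fair and pairwise independent, $P(F)\ge\frac12$, and $\sum_{|A|=k}|E\chi_A|=O(1/\nu)$ for each $k\ge1$.

Take nested square grids of sizes $N_j$, with $N_0=0$, $N_1$ large and $N_{j-1}\le\log N_j$. Fill their successive differences independently, using $g$ with $\nu=N_j-N_{j-1}$. Moments factor over these differences, and the numbers $1/\nu$ are summable. So $\sum^{\ne}|E(Z_{i_1}\cdots Z_{i_k})|=O(1)$ for each $k$. Thus (2.3) holds with $\alpha_k=0$, both for $c_k$ and for true cumulants.

Fit the intercept only, so that $L_N=4N^{-1/2}\sum Z_i$. For $N=N_j$, with probability at least $\frac12$, $L_N$ lies within $4N^{-1/2}\log N$ of a nonrandom arithmetic progression of step $4h/\sqrt N\sim4/\log N$. Suppose that $\sqrt N\hat\beta=G_N+O_P(N^{-\epsilon})$, with $G_N\sim\mathcal N(0,4)$ and $0<\epsilon\le\frac12$. By (2.5), $G_N$ would lie within $N^{-\epsilon/2}$ of the progression with probability at least $\frac12-o(1)$. For this normal law that probability is $O(N^{-\epsilon/2}\log N)$, a contradiction.

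**4. Discussion.** Assumption 2.2 concerns distinct sites, whereas the moments of a sum involve repeated sites. The proof is short because it never sorts those repetitions into patterns. The product $\prod(1+tX_i)$ contains only distinct sites, and taking its logarithm accounts for all repetitions at once. For the estimate, the finitely many covariate patterns reduce every random error to the single variable $\eta$. Existence, consistency, the remainder and the bias then need only second moments, and $\mathbf I_0/N$ need not converge.

The Appendix gives two further facts. First, (A.1) and (A.3) can be read backward, so under Assumption 2.1 the condition $\Delta_k\to0$ for all $k$ is necessary as well as sufficient for the moment convergence in Theorem 2.1. Second, if (2.3) holds with $\alpha_k\le(k-1)/2$, as it does for $m$-dependent fields, every error there is $O(N^{-1/2})$. Each moment of $\mathbf L_N$ then agrees with that of $\mathcal N(\mathbf 0,N\mathbf I_0^{-1})$ to this order. By Example 3.2, this agreement does not extend to a coupling with a normal vector at any polynomial rate.

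## APPENDIX

PROOF OF THEOREM 2.1. Put $X_i=w_iZ_i/\sqrt N$, $v_{ij}=E(X_iX_j)$ and $q=\sum_iv_{ii}$. Then $S=\sum X_i$ and $|X_i|\le C/\sqrt N$. By Assumption 2.1, $\sum_j|v_{ij}|\le C/N$ for every $i$, so $q$ and $v$ are bounded. All series in $t$ below are formal, and $[t^k]$ denotes the coefficient of $t^k$.

We first show that, with $\Delta_k=0$ for $k\le2$,

$$[t^k]\,E\prod_i(1+tX_i)=[t^k]\,e^{(v-q)t^2/2}+\frac{\Delta_k}{k!}+O(1/N). \tag{A.1}$$

The left side is $\sum^{\ne}E(X_{i_1}\cdots X_{i_k})/k!$. For odd $k$ this equals $\Delta_k/k!$. For $k=2l$, the $k!/(2^ll!)$ pairings contribute equally, so it equals

$$\frac{\Delta_k}{k!}+\frac1{2^ll!}\sum\nolimits^{\ne}v_{i_1i_2}\cdots v_{i_{2l-1}i_{2l}}.$$

The last sum differs from $(\sum_{i\ne j}v_{ij})^l=(v-q)^l$ only by terms in which two factors share an index. These total $O(1/N)$, because $\sum_i(\sum_j|v_{ij}|)^2=O(1/N)$ and $\sum_{i,j}|v_{ij}|=O(1)$. This proves (A.1).

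Next, expanding $\log(1+tX_i)$ gives the identity

$$\begin{aligned}e^{qt^2/2}\prod_i(1+tX_i)&=e^{tS}\exp\Big\{-\frac{t^2}2\Big(\sum_iX_i^2-q\Big)-\sum_{l\ge3}\frac{(-t)^l}{l}\sum_iX_i^l\Big\}\\&=:e^{tS}\Big(1+\sum_{j\ge2}R_jt^j\Big).\end{aligned} \tag{A.2}$$

Each coefficient inside the braces is bounded by a constant and has mean square $O(1/N)$. For $l\ge3$ this follows from $|X_i|\le C/\sqrt N$. For $l=2$ it follows from (2.2), because the binary identity $Z_i^2-\sigma_i^2=(1-2\theta_i)Z_i$, which also underlies Lemma A.1 of [13], gives

$$\sum_iX_i^2-q=N^{-1}\sum_iw_i^2(1-2\theta_i)Z_i.$$

Each $R_j$ is a fixed polynomial, without constant term, in finitely many of these coefficients. So $R_j$ is also bounded, and $ER_j^2=O(1/N)$.

Take the expectation of the coefficient of $t^k$ in (A.2). By (A.1) and Assumption 2.2,

$$\frac{ES^k}{k!}+\sum_{j=2}^k\frac{E(R_jS^{k-j})}{(k-j)!}=[t^k]\,e^{vt^2/2}+o(1)=\frac{EG^k}{k!}+o(1). \tag{A.3}$$

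For even $k$, the sum over $j$ is $O(1+ES^{k-2})$, since the $R_j$ are bounded. By induction, every even moment of $S$ is bounded. The Cauchy–Schwarz inequality now shows that the sum over $j$ is $O(N^{-1/2})$ for every $k$. Hence $ES^k-EG^k\to0$. The last assertion of the theorem is the method of moments: convergence of all moments to those of a normal law implies convergence in distribution ([1], Theorem 30.2). □
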